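# A SHORT PROOF OF THE TANGENT INTERSECTION RULE UNDER A METRIC CONDITION ON SETS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a simpler proof of the theorem of Durea, Maxim and Strugariu on the Bouligand and Ursescu tangent cones to the intersection of two sets satisfying a one-sided local metric inequality. Its three assertions follow from one identity, obtained by comparing two distances along a single sequence. The setting is a normed vector space, and the sets need not be closed. Under the corresponding metric and qualification assumptions, the identity also gives those authors' necessary condition for directional Pareto minima, without scalarization or a chain rule for tangent cones.

**Keywords:** metric inequality · tangent cones · intersection rule · optimality conditions

**Mathematics Subject Classification (2020):** 49J52 · 49J53 · 90C46

## 1 Introduction and preliminaries

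This note is concerned with the following question. A direction is tangent to the feasible set $M_1$ of an optimization problem, and also to a set $M_2$ describing an additional constraint. Is it tangent to $M_1\cap M_2$? The main theorem of Durea, Maxim and Strugariu [4, Theorem 3.1] gives a positive answer if at least one of the tangencies holds in the sense of Ursescu and
$$d(x,M_1\cap M_2)\le\mu\,d(x,M_2)$$
for all $x\in M_1$ near the reference point. Our purpose is to simplify its proof.

Up to the constants, this hypothesis is equivalent to the symmetric inequality
$$d(x,M_1\cap M_2)\le\nu\,\big(d(x,M_1)+d(x,M_2)\big)\tag{1.1}$$
on a whole neighborhood of the point, which is known as subtransversality (see [6, Proposition 1] and [4, Proposition 3.3]). The closest earlier result is due to Bivas, Krastanov and Ribarska [2, Proposition 4.1], who obtained the same conclusions from (1.1) for closed subsets of a Banach space. A related rule, under metric subregularity, appears in [5, Theorem 3.1].

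Both of our ingredients are classical. The description of tangency by distance functions can be found in [1, Chapter 4], and tangent sets attached to a fixed sequence of steps are used, at second order, in [3, Section 3.2]. The simplification comes from measuring the distances along a sequence that already lies in $M_1$, where the hypothesis applies as it stands. The earlier proofs are elementary too, so the gain for the intersection rule is one of economy, not a new mechanism. We describe it in Remark 3.2.

The second section contains a test for tangency. In the third section we prove the theorem and identify the part of the hypothesis that is really used. The fourth section treats the optimality condition [4, Theorem 4.16], where the saving is larger. We close with a few comments. No proof below relies on an outside result.

Throughout, $X$ and $Y$ are real normed vector spaces, and $X\times Y$ carries the sum norm. We write $B(x,r)$ for the open ball and $d(x,D):=\inf_{y\in D}\|x-y\|$. A cone is a nonempty set stable under multiplication by nonnegative scalars.

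Fix $\bar x\in X$. The letter $\tau$ always stands for a sequence $(t_n)\subset(0,\infty)$ with $t_n\to0$. For $u\in X$, we call $(x_n)\subset X$ a *$(\tau,u)$-sequence* if $t_n^{-1}(x_n-\bar x)\to u$. For $D\subset X$, put
$$T_\tau(D,\bar x):=\{u\in X\mid D\text{ contains a }(\tau,u)\text{-sequence}\}.$$
In this notation, the definitions of the Bouligand and Ursescu tangent cones read
$$T_B(D,\bar x)=\bigcup_\tau T_\tau(D,\bar x),\qquad T_U(D,\bar x)=\bigcap_\tau T_\tau(D,\bar x).\tag{1.2}$$

## 2 Testing a new constraint

Tangency to a set is usually tested along the ray $\bar x+tu$. Any $(\tau,u)$-sequence serves equally well.

**Lemma 2.1** *Let $D\subset X$ be nonempty and let $(x_n)$ be any $(\tau,u)$-sequence. Then $u\in T_\tau(D,\bar x)$ if and only if $d(x_n,D)=o(t_n)$.*

**Proof.** The $(\tau,u)$-sequences are exactly the sequences $(y_n)$ with $\|y_n-x_n\|=o(t_n)$. If $D$ contains one, then $d(x_n,D)=o(t_n)$. For the converse, take $y_n\in D$ with $\|y_n-x_n\|<d(x_n,D)+t_n^2$. □

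## 3 The metric condition

The next statement contains [4, Theorem 3.1], where the sets are also assumed to be closed.

**Theorem 3.1** *Let $X$ be a normed vector space, $M_1,M_2\subset X$ and $\bar x\in M_1\cap M_2$. Assume that, for some $s,\mu>0$,*
$$d(x,M_1\cap M_2)\le\mu\,d(x,M_2),\quad\forall x\in B(\bar x,s)\cap M_1.\tag{3.1}$$
*Then, for every $\tau$,*
$$T_\tau(M_1,\bar x)\cap T_\tau(M_2,\bar x)=T_\tau(M_1\cap M_2,\bar x).\tag{3.2}$$
*In particular,*
$$\begin{aligned}
T_B(M_1,\bar x)\cap T_U(M_2,\bar x)&\subset T_B(M_1\cap M_2,\bar x),\\
T_U(M_1,\bar x)\cap T_B(M_2,\bar x)&\subset T_B(M_1\cap M_2,\bar x),\\
T_U(M_1,\bar x)\cap T_U(M_2,\bar x)&=T_U(M_1\cap M_2,\bar x).
\end{aligned}$$

**Proof.** Both sides of (3.2) lie in $T_\tau(M_1,\bar x)$, so take $u$ in this set and a $(\tau,u)$-sequence $(x_n)\subset M_1$. Since $x_n\to\bar x$, for large $n$ we have
$$d(x_n,M_2)\le d(x_n,M_1\cap M_2)\le\mu\,d(x_n,M_2).$$
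By Lemma 2.1, $u\in T_\tau(M_2,\bar x)$ if and only if $u\in T_\tau(M_1\cap M_2,\bar x)$. This proves (3.2).

By (1.2), a vector in the left-hand side of either inclusion belongs to the left-hand side of (3.2) for some $\tau$, hence to $T_B(M_1\cap M_2,\bar x)$. Intersecting (3.2) over all $\tau$ gives the last equality. □

**Remark 3.2** The proof in [4] handles three sequences together, one in each of $M_1$, $M_2$ and $M_1\cap M_2$. A chain of estimates between them gives the first inclusion, and the argument is to be repeated for the other relations. The proof in [2] also starts from a sequence in each of the two sets. Another short route is to put $x=\bar x+tu$ in (1.1), divide by $t$, and use the distance descriptions of the two cones. Under hypothesis (3.1), however, this route and that of [2] must first establish (1.1), because the ray need not lie in $M_1$.

The proof above needs neither the chain of estimates nor the passage to (1.1), and it gives all the relations at once. The choice of an almost nearest point remains, but only in Lemma 2.1, which involves one set and no regularity assumption.

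Since (3.2) has the same tangent set on both sides, it can be iterated directly when constraints are added one at a time.

**Corollary 3.3** *Let $M_1,\dots,M_m\subset X$ contain $\bar x$. If each pair $(M_1\cap\dots\cap M_{k-1},\,M_k)$, $2\le k\le m$, satisfies (3.1) with some constants, then for every $\tau$,*
$$T_\tau\Big(\bigcap_{k=1}^mM_k,\bar x\Big)=\bigcap_{k=1}^mT_\tau(M_k,\bar x).$$

The proof of Theorem 3.1 uses (3.1) only to transfer negligibility from one distance to the other. In finite dimensions, this transfer characterizes (3.2).

**Proposition 3.4** *Let $\bar x\in M_1\cap M_2$ and consider the assertions:*

*(i) for every sequence $(x_n)\subset M_1\setminus\{\bar x\}$ converging to $\bar x$,*
$$d(x_n,M_2)=o(\|x_n-\bar x\|)\ \Longrightarrow\ d(x_n,M_1\cap M_2)=o(\|x_n-\bar x\|);$$

*(ii) relation (3.2) holds for every $\tau$.*

*Then (i) implies (ii). If $X$ is finite dimensional, the two are equivalent.*

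**Proof.** (i) ⇒ (ii) The inclusion $\supset$ in (3.2) always holds, and $0$ belongs to both sides. Let $u\ne0$ belong to the left-hand side and take a $(\tau,u)$-sequence $(x_n)\subset M_1$. Then $\|x_n-\bar x\|/t_n\to\|u\|>0$, and $d(x_n,M_2)=o(t_n)$ by Lemma 2.1. Applying (i) to a tail of $(x_n)$ gives $d(x_n,M_1\cap M_2)=o(t_n)$, and we conclude by the same lemma.

(ii) ⇒ (i) Let $X$ be finite dimensional, let $(x_n)$ violate (i), and put $t_n:=\|x_n-\bar x\|$. After passing to a subsequence, $d(x_n,M_1\cap M_2)\ge ct_n$ for some $c>0$, and $t_n^{-1}(x_n-\bar x)$ converges to some $u$. By Lemma 2.1, $u$ belongs to the left-hand side of (3.2) but not to the right-hand side. □

The following sets come from [4, Example 3.10], where they show that (3.1) is not necessary for the intersection rule. The argument above still covers them.

**Example 3.5** In the Euclidean plane, let $\bar x=0$ and
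$$M_1=\{(a,b)\mid b\ge\varphi(a)\},\qquad M_2=\{(a,b)\mid b\le-\varphi(a)\},$$
where $\varphi(a)=a^4\sin^2(1/a)$ for $a\neq0$ and $\varphi(0)=0$. Then $M_1\cap M_2=\varphi^{-1}(0)\times\{0\}$. If $0<|a|\le1/\pi$, then $|a|$ lies between two consecutive zeros $1/((k+1)\pi)$ and $1/(k\pi)$ of the even function $\varphi$, and their distance is $1/(k(k+1)\pi)\le2\pi a^2$. Moreover, $0\le b\le d(x,M_2)$ for $x=(a,b)\in M_1$. Hence
$$d(x,M_1\cap M_2)\le d(x,M_2)+2\pi\|x\|^2,\quad\forall x\in B(0,1/\pi)\cap M_1,$$
and assertion (i) of Proposition 3.4 holds.

## 4 A consequence in vector optimization

Let $f:X\to Y$ and $\bar x\in A\subset X$, and let $P\subset X$ and $C,K\subset Y$ be cones. Put
$$E:=f^{-1}(f(\bar x)-C),\qquad\Omega:=A\cap(\bar x+P)\cap E.$$

**Definition 4.1** *The point $\bar x$ is a weak local directional Pareto minimum for $f$ on $A$, with respect to $P$ and $C$, if $f(x)-f(\bar x)\notin-\operatorname{int}K$ for all $x\in\Omega$ near $\bar x$.*

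When $P$ and $C$ are generated by sets $L$ and $M$ of unit vectors, this is the notion in [4, Definition 4.15].

**Theorem 4.2** *Let $f$ be Fréchet differentiable at $\bar x$, and let $\bar x$ be a minimum in the sense of Definition 4.1. Assume that the pairs $(A,\ \bar x+P)$ and $(A\cap(\bar x+P),\ E)$ satisfy (3.1) with some constants, and that one of the following holds:*

*(i) $C$ is convex and $\nabla f(\bar x)(u_0)\in-\operatorname{int}C$ for some $u_0\in X$;*

*(ii) there is $\kappa>0$ such that, for all $(x,y)\in X\times(f(\bar x)-C)$ near $(\bar x,f(\bar x))$,*
$$d\big((x,y),\{(e,f(e))\mid e\in E\}\big)\le\kappa\,\|f(x)-y\|.$$

*Then*
$$\nabla f(\bar x)(u)\notin-\operatorname{int}K,\quad\forall u\in T_B(A,\bar x)\cap P\cap\nabla f(\bar x)^{-1}(-C).$$

**Proof.** Fix such a $u$ and choose $\tau$ with $u\in T_\tau(A,\bar x)$. The points $x_n:=\bar x+t_nu$ form a $(\tau,u)$-sequence in $\bar x+P$. We claim that $d(x_n,E)=o(t_n)$.

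Under (i), for every $\varepsilon>0$,
$$t_n^{-1}\big(f(x_n+\varepsilon t_nu_0)-f(\bar x)\big)\to\nabla f(\bar x)(u+\varepsilon u_0)\in-\operatorname{int}C.$$
So, for large $n$, we have $x_n+\varepsilon t_nu_0\in E$ and $d(x_n,E)\le\varepsilon t_n\|u_0\|$, which proves the claim. Under (ii), take $y_n:=f(\bar x)+t_n\nabla f(\bar x)(u)\in f(\bar x)-C$. For large $n$,
$$d(x_n,E)\le\kappa\,\|f(x_n)-y_n\|=o(t_n),$$
and the claim holds again.

Thus $u\in T_\tau(E,\bar x)$ by Lemma 2.1, and Corollary 3.3 provides a $(\tau,u)$-sequence $(z_n)\subset\Omega$. For large $n$, the quotients $t_n^{-1}(f(z_n)-f(\bar x))$ lie outside the open set $-\operatorname{int}K$. So does their limit $\nabla f(\bar x)(u)$. □

**Remark 4.3** Condition (ii) is the metric subregularity of $(x,y)\mapsto f(x)-y$ with respect to $X\times(f(\bar x)-C)$. In [4, Lemma 4.13(ii)] the second factor is printed as $f^{-1}(f(\bar x)-C)$, which lies in $X$ rather than in $Y$. We have used the factor required by [5, Theorem 3.1], the result invoked there.

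With this reading, Theorem 4.2 contains [4, Theorem 4.16]. The original proof first computes the tangent cone to $E$, using the chain rule of [5] in case (ii), and then scalarizes by the Gerstewitz functional. Neither step is needed here. We also do not use completeness of the spaces, differentiability away from $\bar x$, closedness of the sets, or convexity of $K$.

## 5 Concluding remarks

Condition (3.1) says that, on $M_1$ and near $\bar x$, the distances to $M_2$ and to $M_1\cap M_2$ are comparable. For a direction tangent to $M_1$, tangency to any other set can be tested from within $M_1$, and the intersection rule follows. The Ursescu cone is needed in the two inclusions only to guarantee that both sets can use the same sequence of steps. Once that sequence is fixed, the rule is the identity (3.2), which in finite dimensions holds for all $\tau$ exactly under condition (i) of Proposition 3.4.
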